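\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]

\newcommand{\Rb}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bF}{\mathbf{F}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\bS}{\mathbf{S}}
\newcommand{\bU}{\mathbf{U}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\hy}{\widehat{y}}
\newcommand{\hf}{\widehat{f}}
\newcommand{\ha}{\widehat{\alpha}}
\newcommand{\hth}{\widehat{\theta}}
\newcommand{\fm}{f_{\max}}
\newcommand{\fore}{{\sf ForErr}}
\newcommand{\recer}{{\sf EstErr}}
\DeclareMathOperator*{\argmin}{argmin}
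\DeclareMathOperator{\tr}{tr}

\title{Minimax Forecasting of Linear Recurrent Trends\\ with Stochastic Autoregressive Noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A standard model for a collection of $N$ time series writes each one as a bounded deterministic trend of rank $k$ plus a stationary autoregressive (AR) process of order $p$.
Alomar, Dahleh, Mann and Shah proved that, after $T$ observations, their algorithm SAMoSSA forecasts the next $T$ steps with error $\tilde O(k^3p^3/T+k^4p^2/\sqrt{NT})$.
We show that the optimal error is $\tilde\Theta((k+p)/T)$, even for a single series, and that it is attained in polynomial time. Constants depend on the amplitude of the data and the $\ell_1$ norm of the AR coefficients.
The forecaster needs only that each trend obey a linear recurrence. Balanced spectra, subspace inclusion and conditions on the roots of the recurrence are not required.
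We also show that
(i) under the assumptions of SAMoSSA, a filter fitted once on the training data has error $\tilde O(1/T)$; and
(ii) without computational constraints, the minimax error is $(k\log T+p)/T$ up to constants.
The main tool is a causal filter of length $L$ and squared norm $O(k\log T/L)$ that approximately reproduces a bounded recurrent sequence. Causal filters that reproduce exactly can require squared norm of order $k^2/L$, and earlier guarantees based on them are at least quadratic in $k$, even for white noise.
\end{abstract}

\section{Introduction}

\noindent{\bf Background.}
Trends and seasonal patterns are commonly modeled by sums of products of polynomials, exponentials and harmonics, that is, by solutions of linear recurrences. Multivariate Singular Spectrum Analysis (mSSA) learns such components by low-rank approximation of a Page matrix \cite{mssa}. Alomar, Dahleh, Mann and Shah \cite{samossa} extended it to AR noise. Their main result \cite[Theorem 4.4]{samossa} bounds the out-of-sample error of the resulting algorithm, SAMoSSA, by
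\begin{equation}\label{eq:old}
\tilde C\left(\frac{k^3p^3\log T}{T}+\frac{k^4p^2\log^2(NT)}{\sqrt{NT}}\right),
\end{equation}
where $\tilde C$ depends on the remaining model parameters.

For a fixed number of series, \eqref{eq:old} decays like $T^{-1/2}$, although each series has only $O(k+p)$ parameters. The bound also requires every component of the trend to be strong during training. This raises three questions:
(i) Is the rate $1/T$ attainable for every $N$?
(ii) Is it attainable in polynomial time, with linear dependence on $k+p$ and no spectral assumption?
(iii) What is the minimax rate?
We answer the first two positively and determine the rate in the third.

\medskip
\noindent{\bf Setup.}
For $n\in[N]=\{1,\dots,N\}$ we observe
\begin{equation}\label{eq:model}
y_n(t)=f_n(t)+x_n(t),\qquad x_n(t)=\sum_{i=1}^p\alpha_{ni}x_n(t-i)+\eta_n(t),
\end{equation}
where $f_n$ is deterministic and the innovations $\eta_n(t)$ are i.i.d. We assume $T\ge3$, $1\le p\le T$ and, as in \cite{samossa}, $N\le T$. We use a common order $p$ only to simplify notation, since our algorithms treat each series separately.

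\medskip
\noindent{\bf Goal.}
For each $t\in\{T+1,\dots,2T\}$ we want a forecast $\hy_n(t)$, computed from observations made before time $t$, that is close to the conditional mean of $y_n(t)$.

\medskip
\noindent{\bf Contributions.}

\smallskip
\noindent\textit{(a) Near-optimal forecasting in polynomial time.}
Our main result, Theorem \ref{thm:online}, gives error $O((k+p)\log^3T/T)$ for a forecaster that solves one convex program per step. It holds for all bounded trends that satisfy a recurrence of order $k$, and it needs no burn-in condition on $T$.

\smallskip
\noindent\textit{(b) The rate $1/T$ without refitting.}
SAMoSSA fixes its coefficients at time $T$. Under the same protocol and structural assumptions, Theorem \ref{thm:batch} gives error $O(k^3p\log^2T/T)$ from a single convex program per series.

\smallskip
\noindent\textit{(c) The minimax rate.}
Theorems \ref{thm:search} and \ref{thm:lower} show that the minimax error is of order $(k\log T+p)/T$. The upper bound uses exhaustive search. It also improves the estimation and identification rates of \cite{samossa} from $\tilde O(1/\sqrt{NT})$ to $O(\log T/T)$. The lower bounds show that, in the worst case, sharing factors across series saves at most a logarithm.

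\medskip
\noindent{\bf Related Work.}

\smallskip
\noindent\textit{mSSA.}
Agarwal, Alomar and Shah \cite{mssa} proved the rate $1/\sqrt{\min(N,T)T}$ under independent noise. To our knowledge, \eqref{eq:old} is the best earlier forecasting bound for the model \eqref{eq:model}.

\smallskip
\noindent\textit{Adaptive filtering.}
For a recurrent signal in \emph{white Gaussian} noise, rates of the form $\mathrm{poly}(k,\log T)/T$ are known from a line of work begun by Nemirovski; see \cite{jn,ohjn}. That work includes one-sided filters, fitted on the window where the error is measured. We borrow two of its ideas: penalizing the $\ell_1$ norm of the Fourier transform of a filter, and squaring a filter to make that norm small.

The closest result is due to Ostrovskii \cite{ostrovskii}. He obtains $\tilde O(k/T)$ for two-sided denoising, and $\tilde O(k^2/T)$ with causal filters when the characteristic roots lie in the closed unit disc. He also shows that squared norm of order $k^2/L$ is unavoidable for exactly reproducing causal filters of length $L$. His results need no bound on the signal. We use the bound $\fm$, on which \eqref{eq:old} also depends, to pass to approximate reproduction, and this lowers $k^2$ to $k\log T$ for arbitrary roots (Lemma \ref{lem:filter}). He builds a two-sided filter by averaging a projection matrix along its diagonals. We apply the same averaging to an inverse Cholesky factor.

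\smallskip
\noindent\textit{Online prediction.}
Polylogarithmic regret against the Kalman filter is known for marginally stable systems \cite{ghai,tp}. Those bounds grow with the memory of that filter, which is unbounded here because no process noise drives the trend. Marsden and Hazan \cite{mh} treat noiseless systems with the Vovk--Azoury--Warmuth forecaster \cite{vovk,aw} on a short window of lags. We use that forecaster on order $T$ lags, with an $\ell_q$ penalty as in \cite{gentile}. The first step of our regret analysis is the usual one; see \cite{occ}.

\section{Model}\label{sec:model}

\noindent{\bf Deterministic Non-Stationary Component.}
Throughout, $\fm>0$ satisfies $|f_n(t)|\le\fm$ for all $n\in[N]$ and $t\in[2T]$. Our main theorem needs one further assumption on the trend.

\begin{assumption}[Recurrence]\label{as:rec}
For each $n$ there is $\beta_n\in\Rb^k$ such that $f_n(t)=\sum_{i=1}^k\beta_{ni}f_n(t-i)$ for $k<t<2T$.
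\end{assumption}

For comparison we recall the assumptions of \cite{samossa}. A \emph{Page matrix} of a sequence $w$, with $P$ rows and start $t_0$, has entries $w(t_0+i-1+(j-1)P)$.

\begin{assumption}[Factor model]\label{as:factor}
We have $f_n=\sum_{r=1}^Ru_{nr}w_r$, and every Page matrix of every $w_r:\mathbb Z^+\to\Rb$ has rank at most $G$. In this case we put $k=RG$.
\end{assumption}

When the next assumption is used, $P=\sqrt{NT}$ is an integer dividing $T$, as in \cite{samossa}, and $k<P-1$. (For larger $k$ the bound \eqref{eq:old} does not tend to zero.) Let $\bZ_f(t_0)$ be the $P\times NT/P$ matrix formed by placing side by side the $P\times T/P$ Page matrices of $f_1,\dots,f_N$ that start at $t_0$. Let $\bZ'_f(t_0)$ consist of its first $P-1$ rows.

\begin{assumption}[Balanced spectra and subspace inclusion]\label{as:bal}
(i) Every nonzero singular value of $\bZ_f(1)$ is at least $\gamma\sqrt{NT/k}$.
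(ii) For each $t_0\in[T+1]$, the column span of $\bZ'_f(t_0)$ is contained in that of $\bZ'_f(1)$.
\end{assumption}

\noindent{\bf Stochastic Stationary Component.}
The following assumption is always in force.

\begin{assumption}[AR noise]
The innovations $\eta_n(t)$, $t\in\mathbb Z$, are i.i.d., centered and sub-gaussian with variance proxy $\sigma^2$. The polynomial $a_n(z)=1-\sum_i\alpha_{ni}z^i$ has no zero in $|z|\le1$, and $x_n(t)=\sum_{j\ge0}b_{nj}\eta_n(t-j)$, where $1/a_n(z)=\sum_jb_{nj}z^j$.
\end{assumption}

Our bounds involve numbers $\sigma_x,\tau,A$ and $\kappa\ge 1$ such that, for every $n$,
\[
\sigma_x\ge\sigma\sum_j|b_{nj}|,\quad \tau^2=\fm^2+\sigma_x^2,\quad A\ge1+\|\alpha_n\|_1,\quad
\mathrm{Cov}\big(x_n(1),\dots,x_n(p)\big)\succeq\frac{\tau^2}{\kappa}\bI .
\]
The quantity $\sigma_x$ of \cite{samossa} is a valid choice. In the notation of that paper one may also take $A=1+\sqrt p\,\alpha_{\max}$ and $\kappa=\tau^2/(\sigma^2\lambda_{\min}(\Psi))$. We do not require distinct AR roots.

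\medskip
\noindent{\bf Model Implications.}
The setting of \eqref{eq:old} is a special case of ours.

\begin{proposition}\label{prop:rec}
Assumptions \ref{as:factor} and \ref{as:bal}(ii) imply Assumption \ref{as:rec}, with the same $\beta_n$ for all $n$.
\end{proposition}

The proof is in Appendix \ref{app:batch}.

\section{Algorithm}\label{sec:alg}

We describe the algorithms for one series and drop the index $n$. In the multivariate case they are run on each series. Write $\ell=\log T$ and $Y_j(t)=[y(t-1),\dots,y(t-j)]^\top$, and define $X_j(t)$ from $x$ in the same way. For a polynomial $g(z)=\sum_i g_iz^i$, write $(g*v)(t)=\sum_ig_iv(t-i)$.

\medskip
\noindent{\bf Features and Penalty.}
A \emph{block} is an interval $I=\{s+1,\dots,s+L\}$. Put $M=3L$, and let $\bH$ be the $M\times M$ Hartley matrix, $\bH_{ij}=\cos(2\pi ij/M)+\sin(2\pi ij/M)$. It is symmetric and $\bH^2=M\bI$. For a parameter $\lambda>0$, define
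\[
z_t=\begin{bmatrix}Y_p(t)\\ M^{-1}\bH\, Y_M(t)\end{bmatrix}\in\Rb^{p+M},\qquad
\Omega(\theta)=\frac\lambda k\|\theta\|_q^2+\lambda\ell\|\theta\|_2^2,\qquad q=\frac{2\ell}{2\ell-1},
\]
and
\[
\cL_t(\theta)=\Omega(\theta)+\sum_{i=s+1}^t\big(y(i)-\theta^\top z_i\big)^2 .
\]

\noindent{\bf Algorithm 1 (online).}
Start with $s=T$ and repeat the following. Set $L=\lfloor(2T-1-s)/3\rfloor$. If $L<p+2k\ell$, forecast $0$ at all remaining times and stop. Otherwise, for $t=s+1,\dots,s+L$, forecast
\begin{equation}\label{eq:vaw}
\hy(t)=\theta_t^\top z_t,\qquad \theta_t=\argmin_\theta\ \cL_{t-1}(\theta)+(\theta^\top z_t)^2,
\end{equation}
and then replace $s$ by $s+L$.

\medskip
\noindent{\bf Algorithm 2 (batch).}
Take $L=\lfloor T/4\rfloor$ and $s=T-L$, and compute $\hth=\argmin\cL_T$. Forecast $\hy(t)=\hth^\top z_t$ for all $t>T$. Let $\ha$ be the first $p$ coordinates of $\hth$.

\medskip
Apart from $T$, these two algorithms take only $k$, $p$ and $\lambda$ as inputs. They minimize at most $T$ strongly convex functions of at most $2T$ variables, which can be done to accuracy $\varepsilon$ in time polynomial in $T$ and $\log(1/\varepsilon)$. Optimization errors do not accumulate, because forecasts are never reused.

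\medskip
\noindent{\bf Algorithm 3 (exhaustive search).}
This algorithm also takes $\fm$, $\tau$ and $A$ as inputs. It uses a finite net $\cN\subset[-\fm,\fm]^{2T}$ of possible trends, constructed in Lemma \ref{lem:net}.

\smallskip
\noindent\textit{Decomposition.} Let $\hf$ minimize $\sum_{t\le T}(y(t)-g(t))^2$ over $g\in\cN$, and put $\widehat x=y-\hf$. Let $\ha$ minimize $\sum_{t=p+1}^T(\widehat x(t)-\sum_i\alpha'_i\widehat x(t-i))^2$ over $\|\alpha'\|_1\le A-1$. Put $\widehat a(z)=1-\sum_i\ha_iz^i$.

\smallskip
\noindent\textit{Forecasting.} Each $g\in\cN$ proposes the forecast $m_g(t)=\ha^\top Y_p(t)+(\widehat a*g)(t)$. We combine these by exponential weights \cite{cbl}:
\[
\hy(t)=\sum_{g\in\cN}\pi_t(g)m_g(t),\qquad
\pi_t(g)\propto\exp\Big(-\epsilon\sum_{T<i<t}(y(i)-m_g(i))^2\Big),\qquad \epsilon=\frac1{8A^2\tau^2}.
\]

\section{Results}\label{sec:results}

We use the three metrics of \cite{samossa}. They are the estimation error $\recer(N,T,n)=\frac1T\sum_{t\le T}(\hf_n(t)-f_n(t))^2$, the identification error $\|\ha_n-\alpha_n\|_2$, and the forecasting error
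\[
\fore(N,T)=\frac1{NT}\sum_{n=1}^N\sum_{t=T+1}^{2T}\big(\hy_n(t)-\bar y_n(t)\big)^2 .
\]
Here $\bar y_n(t)=\E[y_n(t)\mid y_n(1),\dots,y_n(t-1)]$, which equals $y_n(t)-\eta_n(t)$ for $t>p$.

The letters $c,C$ denote positive absolute constants. Put $\varrho=\max\{\lambda/\tau^2,\tau^2/\lambda\}$, so that $\varrho=1$ for the choice $\lambda=\tau^2$. Two of the theorems require, for a small absolute constant $c_0$,
\begin{equation}\label{eq:burn}
\kappa\,p\sqrt{\log T/T}\le c_0 .
\end{equation}
This plays the role of the condition on $T$ in \cite[Theorem 4.2]{samossa}.

\subsection{Main Results}

\subsubsection{Out-of-sample Forecasting Error in Polynomial Time}

\begin{theorem}[Online forecasting]\label{thm:online}
Let Assumption \ref{as:rec} hold. With probability at least $1-T^{-10}$, Algorithm 1 satisfies
\[
\fore(N,T)\le C\varrho^2\tau^2\,\frac{(A^2k+p)\log^3T}{T}.
\]
\end{theorem}

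By Proposition \ref{prop:rec}, this theorem applies in the setting of \eqref{eq:old}. It also covers arbitrarily close frequencies, weak components, and components that become visible only after time $T$. The proof is in Appendix \ref{app:online}. The next theorem shows that the gain in $T$ does not come from refitting.

\begin{theorem}[Forecasting with fixed coefficients]\label{thm:batch}
Let Assumptions \ref{as:factor} and \ref{as:bal} and condition \eqref{eq:burn} hold. Suppose $k^2\log T\le T$ and $N\le T/16$, and put $K=1+k\fm^2/\gamma^2$. With probability at least $1-T^{-10}$, Algorithm 2 satisfies
\[
\max_n\|\ha_n-\alpha_n\|_2^2\le C\varrho^3\kappa\,\frac{(A^2k+p)\log^2T}{T},\qquad
\fore(N,T)\le C\varrho^3\kappa\tau^2K^2\,\frac{(A^2k+p)\log^2T}{T}.
\]
\end{theorem}

With $A=1+\sqrt p\,\alpha_{\max}$, the second bound is $\tilde Ck^3p\log^2T/T$. Up to the model constants, this is smaller than the second term of \eqref{eq:old} by a factor of $kp\sqrt{T/N}$. The two side conditions lose little: if $k^2\log T>T$ then \eqref{eq:old} does not tend to zero, and if $N>T/16$ it is already of order $\log^2T/T$. The proof is in Appendix \ref{app:batch}.

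\subsubsection{Estimation, Identification and Forecasting by Exhaustive Search}

\begin{theorem}\label{thm:search}
Let \eqref{eq:burn} hold. Suppose either that Assumption \ref{as:rec} holds and $D=2k+1$, or that Assumption \ref{as:factor} holds and $D=2RG^2\lceil\log_2(2T)\rceil$. With probability at least $1-T^{-10}$, Algorithm 3 satisfies, for all $n$,
\begin{gather*}
\recer(N,T,n)\le C\tau^2\frac{D\log T}{T},\qquad
\|\ha_n-\alpha_n\|_2^2\le C\kappa^2\,\frac{A^2D\log T+p}{T},\\
\fore(N,T)\le C\kappa^2\tau^2\,\frac{A^2D\log T+p}{T}.
\end{gather*}
\end{theorem}

In the first case the forecasting bound is of smaller order in $T$ than \eqref{eq:old} for every $N\le T$. The second case is stated separately because low Page rank alone does not imply a short recurrence. For example, a single spike has Page rank one. The proof is in Appendix \ref{app:search}.

\subsubsection{Lower Bounds}

Let the innovations be $N(0,\sigma^2)$ and independent across series, let $\fm=\sigma$, and let $\|\alpha_n\|_1\le1/2$. We may then take $\tau^2=5\sigma^2$, $A=3/2$ and $\kappa=12$. The \emph{minimax error} of a class of trends is $\inf\sup\E\,\fore(N,T)$. The supremum is over the class and over all such $\alpha_n$. The infimum is over all forecasters, which may use the past of all $N$ series.

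\begin{theorem}\label{thm:lower}
Let $k,p\le\sqrt T$. For every $N$, the minimax error is at least
\begin{enumerate}
\item[(a)] $c\sigma^2(k\log T+p)/T$ under Assumption \ref{as:rec};
\item[(b)] $c\sigma^2(RG+p)/T$ under Assumption \ref{as:factor}, even if each $w_r$ obeys a recurrence of order $G$;
\item[(c)] $c\sigma^2(RG^2+p)/T$ under Assumption \ref{as:factor} alone, provided $RG^2\le T$.
\end{enumerate}
The bound $c\sigma^2p/T$ holds even if the trends are known.
\end{theorem}

The proof is in Appendix \ref{app:lower}. Our upper bounds also hold in expectation if forecasts are clipped at $\pm C\tau\sqrt{\log T}$. Indeed, by Lemma \ref{lem:noise}(a) all the $\bar y_n(t)$ lie in this range outside an event of probability $T^{-10}$, and the exceptional events contribute $O(\tau^2/T)$ by Cauchy--Schwarz.

Hence, for $k\le\sqrt T$ and $p\le c\sqrt{T/\log T}$, the minimax error under Assumption \ref{as:rec} is
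\[
\Theta\big(\sigma^2(k\log T+p)/T\big).
\]
Theorem \ref{thm:online} matches (a) and (b) up to logarithmic factors, and Theorem \ref{thm:search} does the same for (c).

\section{Discussion and Limitations}

The term $1/\sqrt{NT}$ in \eqref{eq:old} is not intrinsic to the model, and a single series can be forecast at a nearly parametric rate by convex optimization. Several questions remain. Algorithm 1 is within $\log^3T$ of the minimax rate, but our only algorithm that attains the rate exactly takes time exponential in $k$. We have not optimized the dependence on $A$, $\kappa$ and $\tau/\sigma$. The trends in our lower bounds need not satisfy Assumption \ref{as:bal}, so under that assumption we claim optimality only in $T$, up to logarithms. Finally, our results are theoretical, and we have not compared the algorithms with SAMoSSA on data.

\appendix

\section{Concentration Inequalities for AR Processes}\label{app:conc}

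In the proofs of the upper bounds we fix a series and drop $n$. We write $\|v\|_I^2=\sum_{t\in I}v(t)^2$, with inner product $\langle\cdot,\cdot\rangle_I$. Norms without subscripts are Euclidean or operator norms. The matrix $\bX_I$ has rows $X_p(t)^\top$, $t\in I$, and $O=\{T+1,\dots,2T\}$.

Each event in this appendix has probability at least $1-T^{-20}$. Each theorem uses fewer than $20T$ such events per series, so all of them hold together with probability at least $1-T^{-10}$. Later appendices work on this intersection. The results quoted from the literature are collected in Appendix \ref{app:helper}.

\begin{lemma}\label{lem:noise}
Let $\xi$ be $x$ or $\eta$, let $I\subseteq[2T]$ be an interval, and let $M\le2T$. Each of the following holds with probability at least $1-T^{-20}$.
\begin{enumerate}
\item[(a)] For all $t\in[2T]$, $\xi(t)^2\le C\tau^2\ell$ and $\|M^{-1}\bH X_M(t)\|_\infty^2\le C\tau^2\ell/M$.
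\item[(b)] The matrix $(\xi(t-j))_{t\in I,j\in[M]}$ has squared norm at most $C\tau^2(|I|+M)\ell$.
\item[(c)] The projection of $(\xi(t))_{t\in I}$ onto a fixed subspace of dimension $d$ has squared norm at most $C\tau^2(d+\ell)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Convolution with $(b_j)$ has norm at most $\sigma_x/\sigma$ on $\ell_2$, and $\sigma\le\sigma_x\le\tau$. So for every fixed $v$, the sum $\sum_tv_t\xi(t)$ is sub-gaussian with variance proxy $\tau^2\|v\|^2$. Part (a) follows by a union bound, since the rows of $\bH$ have squared norm $M$. The matrix in (b) is a submatrix of a circulant built from its $|I|+M-1$ distinct values. The norm of the circulant is the largest modulus of the discrete Fourier sums of these values, and a union bound applies again. Part (c) is a union bound over a $1/2$-net of the unit sphere of the subspace, of size at most $5^d$.
\end{proof}

\begin{lemma}\label{lem:gram}
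Let \eqref{eq:burn} hold and let $\xi$ be $x$ or $\eta$. Let $\bW$ have $p$ columns and at most $T$ rows. Suppose each entry is $0$ or the value of $\xi$ at a fixed time, and no time repeats within a row or a column. With probability at least $1-T^{-20}$, we have $\|\bW\|^2\le2\tau^2T$ and, if $\bW=\bX_I$ with $|I|\ge T/5$, also $\bW^\top\bW\succeq\frac{\tau^2T}{10\kappa}\bI$.
\end{lemma}

\begin{proof}
Each column is the image of $\eta$ under an operator of norm at most $\tau/\sigma$ and rank at most $T$. So each entry of $\bW^\top\bW$ is a quadratic form in $\eta$ whose matrix has norm at most $\tau^2/\sigma^2$ and Frobenius norm at most $\sqrt T\tau^2/\sigma^2$. Apply Lemma \ref{lem:helper}(a) to the $p^2$ entries, truncating the moving average and passing to the limit. This gives
\[
\|\bW^\top\bW-\E\bW^\top\bW\|\le C\tau^2p\sqrt{T\ell}\le Cc_0\tau^2T/\kappa .
\]
Each row has covariance at most $\tau^2\bI$, and each row of $\bX_I$ has covariance at least $(\tau^2/\kappa)\bI$. The claims follow for small $c_0$.
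\end{proof}

\begin{lemma}\label{lem:mart}
Let $d(t)$ be determined by the innovations before time $t$. For fixed $b,u>0$, with probability at least $1-e^{-u}$, we have $\langle\eta,d\rangle_I\le\frac b2\|d\|_I^2+\tau^2u/b$. In particular, with probability at least $1-T^{-20}$,
\begin{equation}\label{eq:mart}
\tfrac12\|d\|_I^2-C\tau^2\ell\ \le\ \|\eta-d\|_I^2-\|\eta\|_I^2\ \le\ \tfrac32\|d\|_I^2+C\tau^2\ell .
\end{equation}
\end{lemma}

\begin{proof}
By successive conditioning, $\exp(\frac b{\tau^2}\langle\eta,d\rangle_I-\frac{b^2}{2\tau^2}\|d\|_I^2)$ has mean at most one. Markov's inequality gives the first claim. For \eqref{eq:mart}, apply it to $d$ and $-d$ with $b=1/2$.
\end{proof}

\section{A Causal Filter of Small Norm}\label{app:filter}

Call a block $I=\{s+1,\dots,s+L\}$ \emph{admissible} if
\[
L\ge p+2k\ell,\qquad s\ge3L,\qquad s+2L\le2T-1.
\]
These conditions imply $L\le2T/5$. In this appendix and the next, Assumption \ref{as:rec} holds and $I$ is admissible.

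\begin{lemma}\label{lem:filter}
Let $J=\{s+1-2L,\dots,s+L\}$. There is a deterministic real polynomial $\phi(z)=\sum_{i=1}^{L-1}\phi_iz^i$ such that
\[
\max_{|z|=1}|\phi(z)|\le3,\qquad \sum_i\phi_i^2\le\frac{4k\ell}L,\qquad \|f-\phi*f\|_J\le2\fm .
\]
\end{lemma}

\begin{proof}
Let $\bF$ be the Hankel matrix $\bF_{iu}=f(i+u)$, with $i\in[L]$ and $s+1-3L\le u\le s+L-1$. It involves only times in $[2T-1]$, so its rank is at most $k$. Also $\|\bF\|^2\le4L^2\fm^2$. Therefore $\boldsymbol\Gamma=\bI+\bF\bF^\top/\fm^2$ satisfies
\[
\det\boldsymbol\Gamma\le(1+4L^2)^k\le T^{2k}.
\]
Let $\bU$ be the inverse of the Cholesky factor of $\boldsymbol\Gamma$. It is lower triangular with positive diagonal, $\det\bU\ge T^{-k}$, and
\[
\bU\bU^\top+(\bU\bF)(\bU\bF)^\top/\fm^2=\bI .
\]
Hence $\|\bU\|\le1$, and every row of $\bU\bF$ has norm at most $\fm$.

Average $\bU$ along its diagonals:
\[
h(z)=\sum_{i=0}^{L-1}h_iz^i=\frac1L\sum_{1\le j\le i\le L}\bU_{ij}z^{i-j}.
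\]
For $|z|=1$ we have $h(z)=v^*\bU v/L$ with $v_j=z^{-j}$, so $|h(z)|\le1$. By the inequality of arithmetic and geometric means,
\[
h_0=\tr(\bU)/L\ge(\det\bU)^{1/L}\ge e^{-k\ell/L}\ge1/2 .
\]
For $t\in J$ we have $(h*f)(t)=\frac1L\sum_{i=1}^L(\bU\bF)_{i,t-i}$. So on $J$ the sequence $h*f$ is an average of shifted rows of $\bU\bF$, and $\|h*f\|_J\le\fm$.

Put $\phi=1-h/h_0$. The first and third claims follow at once. Parseval's identity gives $\sum_ih_i^2\le1$. Since $2k\ell/L\le1$,
\[
\sum_i\phi_i^2\le h_0^{-2}-1\le e^{2k\ell/L}-1\le4k\ell/L .\qedhere
\]
\end{proof}

The determinant step is a finite analogue of the Szeg\H o--Kolmogorov formula for the one-step prediction error. We now square the filter, as in \cite{ohjn}, and combine it with the AR polynomial $a$.

\begin{lemma}\label{lem:comp}
There is a deterministic $\theta^*\in\Rb^{p+M}$ such that
\[
\|\theta^*\|_1\le CAk\ell,\qquad\|\theta^*\|_2^2\le CA^2k\ell,\qquad
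\sum_{t\in I}\big(\theta^{*\top}z_t-\bar y(t)\big)^2\le C\tau^2A^2k\ell^2 .
\]
\end{lemma}

\begin{proof}
The polynomial $g=a\phi^2$ has no constant term and has degree at most $M$. Identify it with $(g_1,\dots,g_M)$, and let $\theta^*$ be $\alpha$ followed by $\bH g$. Let $\omega=e^{2\pi\mathrm i/M}$. Since $|a|\le A$ on the unit circle,
\[
|(\bH g)_j|\le\sqrt2\,|g(\omega^j)|\le\sqrt2A\,|\phi(\omega^j)|^2\le9\sqrt2A .
\]
The discrete Parseval identity gives $\sum_{j=1}^M|\phi(\omega^j)|^2=M\sum_i\phi_i^2\le12k\ell$. Together with $\|\alpha\|_1\le A$, this proves the two norm bounds.

Next, $\theta^{*\top}z_t=\alpha^\top Y_p(t)+(g*y)(t)$ and $\bar y(t)=\alpha^\top Y_p(t)+(a*f)(t)$. Since $a*y=a*f+\eta$,
\[
\theta^{*\top}z_t-\bar y(t)=(\phi^2*\eta)(t)-\big[((1+\phi)a)*(f-\phi*f)\big](t).
\]
The coefficient vector of $\phi^2$ has squared norm at most $9\sum_i\phi_i^2\le36k\ell/L$. By Lemma \ref{lem:noise}(b), the first term has squared norm at most $C\tau^2k\ell^2$ on $I$. The polynomial $(1+\phi)a$ has degree at most $2L$ and modulus at most $4A$ on the unit circle. So the second term has norm at most $4A\|f-\phi*f\|_J\le8A\fm$ on $I$.
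\end{proof}

\section{Proof of Theorem \ref{thm:online}}\label{app:online}

Put $\cE=\varrho^2\tau^2(A^2k+p)\ell^2$ and $\cL=\cL_{s+L}$. The following proposition is used for both Algorithms 1 and 2.

\begin{proposition}\label{prop:block}
On an admissible block, the forecasts \eqref{eq:vaw} satisfy
\[
\tfrac12\|\hy-\bar y\|_I^2+\big(\cL(\theta^*)-\min\cL\big)\le C\cE .
\]
\end{proposition}

We prove it in the next two subsections.

\subsection{Deterministic Bound}

Define
\[
\mathcal D_t(v)=\frac{\lambda}{2k\ell}\|v\|_q^2+\lambda\ell\|v\|_2^2+\sum_{i=s+1}^t(v^\top z_i)^2,\qquad
\chi_t=\sup_{v\ne0}\frac{(v^\top z_t)^2}{\mathcal D_t(v)} .
\]
Let $Q_t$ be the objective in \eqref{eq:vaw}. We have $1/(2\ell)\le q-1\le1$, and $\theta_t$ minimizes $Q_t$. So Lemma \ref{lem:helper}(b) gives
\[
Q_t(\theta_t+v)\ge Q_t(\theta_t)+\mathcal D_t(v)\ge\min\cL_{t-1}+\hy(t)^2+\mathcal D_t(v).
\]
Since $\cL_t(\theta)=Q_t(\theta)-2y(t)\theta^\top z_t+y(t)^2$, it follows that
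\[
\cL_t(\theta_t+v)\ge\min\cL_{t-1}+(\hy(t)-y(t))^2+\mathcal D_t(v)-2y(t)v^\top z_t .
\]
The last two terms sum to at least $-y(t)^2\chi_t$. Minimize over $v$, sum over $t\in I$, and use $\min\cL_s=0$ to get
\begin{equation}\label{eq:regret}
\|\hy-y\|_I^2\le\min\cL+\sum_{t\in I}y(t)^2\chi_t .
\end{equation}

\subsection{High Probability Bound}

We split the features into a part of low rank and a part with small entries. Write $z_t=\zeta_t+\nu_t$, where $\nu_t$ consists of $p$ zeros followed by $M^{-1}\bH X_M(t)$. The last $M$ coordinates of $\zeta_t$ are a fixed linear function of $(f(t-1),\dots,f(t-M))$. By the recurrence, the vectors $\zeta_t$, $t\in I$, span a space of dimension at most $k+p$. Lemma \ref{lem:noise} gives
\begin{gather}
\sum_{t\in I}(v^\top\nu_t)^2\le C\tau^2\ell\|v\|_2^2\ \text{ for all } v,\qquad
\|\nu_t\|_{2\ell}^2\le M^{1/\ell}\|\nu_t\|_\infty^2\le C\tau^2\ell/L,\label{eq:nu}\\
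y(t)^2\le C\tau^2\ell,\qquad\|y\|_I^2\le C\tau^2L,\qquad\sum_{t\in I}\|\zeta_t\|_2^2\le C\tau^2\ell T^2.\label{eq:y}
\end{gather}

Let $\bS_t=\lambda\ell\,\bI+\sum_{i=s+1}^t\zeta_i\zeta_i^\top$. The first bound in \eqref{eq:nu} implies
\[
v^\top\bS_tv\le(\lambda\ell+C\tau^2\ell)\|v\|_2^2+2\sum_{i=s+1}^t(v^\top z_i)^2\le C\varrho\,\mathcal D_t(v).
\]
Apply Cauchy--Schwarz to $v^\top\zeta_t$, and H\"older's inequality with exponents $q$ and $2\ell$ to $v^\top\nu_t$. We obtain
\[
\chi_t\le C\varrho\,\zeta_t^\top\bS_t^{-1}\zeta_t+\frac{4k\ell}{\lambda}\|\nu_t\|_{2\ell}^2
\le C\varrho\Big(\zeta_t^\top\bS_t^{-1}\zeta_t+\frac{k\ell^2}L\Big).
\]
Moreover $\zeta_t^\top\bS_t^{-1}\zeta_t=1-\det\bS_{t-1}/\det\bS_t\le\log(\det\bS_t/\det\bS_{t-1})$. The rank bound and \eqref{eq:y} then give
\[
\sum_{t\in I}\zeta_t^\top\bS_t^{-1}\zeta_t\le(k+p)\log(1+C\varrho T^2)\le C\varrho(k+p)\ell .
\]
Use the pointwise bound on $y(t)^2$ for the first part of $\chi_t$, and the bound on $\|y\|_I^2$ for the second. This yields $\sum_{t\in I}y(t)^2\chi_t\le C\varrho^2\tau^2(k+p)\ell^2\le C\cE$.

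Now \eqref{eq:regret} and \eqref{eq:mart}, with $d=\hy-\bar y$, give
\[
\|\eta\|_I^2+\tfrac12\|\hy-\bar y\|_I^2\le\min\cL+C\cE .
\]
Lemma \ref{lem:comp} and $\|\theta^*\|_q\le\|\theta^*\|_1$ give $\Omega(\theta^*)\le C\lambda A^2k\ell^2\le C\cE$. The same lemma and \eqref{eq:mart}, with $d(t)=\theta^{*\top}z_t-\bar y(t)$, therefore give
\[
\cL(\theta^*)\le\|\eta\|_I^2+C\cE .
\]
Adding the last two displays proves Proposition \ref{prop:block}.\qed

\subsection{Summing over Blocks}

Every block of Algorithm 1 is admissible, because $3L\le2T-1-s<s$. Each block reduces $2T-1-s$ by at least a fifth, so there are at most $C\ell$ blocks. By Proposition \ref{prop:block}, they contribute at most $C\ell\cE$ to $\|\hy-\bar y\|_O^2$.

When the algorithm stops, at most $3(p+2k\ell)+3$ times remain. At each of them the squared error is $(y(t)-\eta(t))^2\le C\tau^2\ell$, so they contribute at most $C\cE$. Divide by $T$ and average over the series.\qed

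\section{Proof of Theorem \ref{thm:batch}}\label{app:batch}

A \emph{window} of a sequence is a vector of its consecutive values.

\subsection{Proof of Proposition \ref{prop:rec}}

The columns of $\bZ'_f(1)$ lie in a sum of $R$ spaces of dimension at most $G$, so its first $k+1$ rows are dependent. Hence there is $e=(e_0,\dots,e_j)$, with $j\le k$ and $e_j=1$, which after padding with zeros is orthogonal to all the columns. By Assumption \ref{as:bal}(ii),
\[
\sum_{i=0}^je_if_n(t+i)=0\qquad\text{for all } n\in[N],\ t\in[T+1].
\]
So every shift of $e$ that fits in $P-1$ coordinates is also orthogonal to the columns of $\bZ'_f(1)$. Every window of $f_n$ of length $P-1$ within $[2T-1]$ is a column of $\bZ'_f(t_0)$ for some $t_0\in[T+1]$. By Assumption \ref{as:bal}(ii) again, each such window is orthogonal to all these shifts. Thus the displayed identity holds whenever $t+j\le2T-1$.\qed

\subsection{Error on the Training Block}

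For small $c_0$, condition \eqref{eq:burn} and the bound $k\ell\le\sqrt{T\ell}$ make the block $I$ of Algorithm 2 admissible, with $L\ge T/5$. Since $\hth$ minimizes $\cL$, Proposition \ref{prop:block} gives
\[
\sum_{t\in I}\big((\hth-\theta^*)^\top z_t\big)^2+\lambda\ell\|\hth-\theta^*\|^2\le\cL(\theta^*)-\cL(\hth)\le C\cE .
\]
Write $\hy(t)=\hth^\top z_t$ for all $t>s$. By Lemma \ref{lem:comp}, $\|\hy-\bar y\|_I^2\le C\cE$ and $\tau^2\ell\|\hth\|^2\le C\varrho\cE$.

Let $z_t^f$ be the feature vector computed from $f$ in place of $y$, and let $\Delta=\ha-\alpha$. Then
\begin{equation}\label{eq:split}
\hy(t)-\bar y(t)=u(t)+\Delta^\top X_p(t)+\hth^\top\nu_t,\qquad u(t)=\hth^\top z_t^f-f(t).
\end{equation}
By Lemma \ref{lem:noise}(b), the term $\hth^\top\nu_t$ has squared norm at most $C\varrho\cE$ on both $I$ and $O$. Thus $\|u+\bX_I\Delta\|_I^2\le C\varrho\cE$.

The sequence $u$ is a linear combination of the shifts $f(\cdot-j)$, $0\le j\le M$. Its restriction to $I$ therefore lies in the deterministic $k$-dimensional space of solutions of the recurrence. Let $\Pi$ be the orthogonal projection onto this space. Lemma \ref{lem:noise}(c), applied to each column, and \eqref{eq:burn} give
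\[
\|\Pi\bX_I\|^2\le C\tau^2p(k+\ell)\le\tau^2T/(20\kappa).
\]
By Lemma \ref{lem:gram},
\[
\frac{\tau^2T}{20\kappa}\|\Delta\|^2\le\|(\bI-\Pi)\bX_I\Delta\|^2\le\|u+\bX_I\Delta\|_I^2\le C\varrho\cE .
\]
This is the identification bound. By Lemma \ref{lem:gram} again, the middle term of \eqref{eq:split} has squared norm at most $C\kappa\varrho\cE$ on both $I$ and $O$. Consequently $\|u\|_I^2\le C\kappa\varrho\cE$.

\subsection{Error on the Test Period}

It remains to bound $\|u\|_O$. Let $\mathcal V$ be the column span of $\bZ_f(1)$. Every window of $f$ of length $P$ within $[2T-1]$ lies in $\mathcal V$. Indeed, its first $P-1$ entries lie in the column span of $\bZ'_f(1)$, and the common recurrence determines the last entry.

Let $\mathbf B$ be the $P\times P$ matrix that advances a window by one step using the recurrence. Then $\bZ_f(1+j)=\mathbf B^j\bZ_f(1)$ for $0\le j<T$, and this matrix has norm at most $\fm\sqrt{NT}$. By Assumption \ref{as:bal}(i), each $v\in\mathcal V$ equals $\bZ_f(1)v'$ for some $v'$ with $\|v'\|\le\sqrt k\|v\|/(\gamma\sqrt{NT})$. Hence $\mathbf B^jv\in\mathcal V$ and $\|\mathbf B^jv\|^2\le K\|v\|^2$ for $0\le j<T$. Applying this twice gives
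\[
\|\mathbf B^jv\|^2\le K^2\|v\|^2\qquad(v\in\mathcal V,\ 0\le j\le2T-2).
\]

By linearity, the windows of $u$ of length $P$ within $\{s+1,\dots,2T-1\}$ lie in $\mathcal V$ and are advanced by $\mathbf B$. Since $N\le T/16$, we have $P\le L$. So $I$ contains at least $L/(2P)$ disjoint windows, and one of them has squared norm at most $2P\|u\|_I^2/L$. The interval $\{T,\dots,2T-1\}$ consists of $T/P$ later windows. Therefore
\[
\sum_{t=T+1}^{2T-1}u(t)^2\le\frac{2T}LK^2\|u\|_I^2\le CK^2\kappa\varrho\cE .
\]
Finally, $|u(2T)|\le\fm(A+\sqrt p\|\Delta\|+\|\hth\|)$, whose square is at most $C\kappa\varrho\cE$. Substituting in \eqref{eq:split} gives $\|\hy-\bar y\|_O^2\le CK^2\kappa\varrho\cE$.\qed

\section{Proof of Theorem \ref{thm:search}}\label{app:search}

\subsection{Setup}

\begin{lemma}\label{lem:net}
In either case of the theorem there is a set $\cN\subset[-\fm,\fm]^{2T}$ with $\log|\cN|\le CD\ell$, such that every permitted trend $f$ is within $\fm/T$, in each coordinate, of some $f^\circ\in\cN$.
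\end{lemma}

\begin{proof}
We first show that all permitted vectors $(f(1),\dots,f(2T))$ lie in the image of one polynomial map $\Phi:\Rb^D\to\Rb^{2T}$ of degree at most $2T$. Under Assumption \ref{as:rec}, the parameters are $\beta$, the first $k$ values, and $f(2T)$.

Under Assumption \ref{as:factor}, put $J=\lceil\log_2(2T)\rceil$. View $u_{nr}w_r(1+\sum_{j\le J}i_j2^{j-1})$ as a tensor indexed by $(i_1,\dots,i_J)\in\{0,1\}^J$, as is done for quantized tensor trains. Its unfoldings are Page matrices with $2,4,\dots,2^{J-1}$ rows, so they have rank at most $G$. By Lemma \ref{lem:helper}(c), the tensor is a polynomial of degree $J$ in at most $2JG^2$ parameters. Now sum over $r$.

Consider the $m=2T(2T+1)$ polynomials $\Phi_t-j\fm/T$, for $t\in[2T]$ and $|j|\le T$. They have at most $e^{CD\ell}$ sign patterns. This follows from Lemma \ref{lem:helper}(d) if $m\ge D$, and from the trivial bound $3^m$ otherwise. Choose one point of $\Phi(\Rb^D)\cap[-\fm,\fm]^{2T}$ for each pattern that occurs in this set. Two such points with the same pattern differ by at most $\fm/T$ in each coordinate.
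\end{proof}

\subsection{Estimation Error}

Let $e=f-\hf$ on $[T]$. Since $\hf$ fits the data at least as well as $f^\circ$,
\[
\|e\|^2\le\|f-f^\circ\|_{[T]}^2+2\langle x,\hf-f^\circ\rangle_{[T]} .
\]
By a union bound over $\cN$, with probability at least $1-T^{-20}$ the inner product is at most $C\tau\sqrt{D\ell}\,\|\hf-f^\circ\|_{[T]}$. Also $\|f-f^\circ\|_{[T]}\le\tau$, so $\|\hf-f^\circ\|_{[T]}\le\|e\|+\tau$. It follows that $\|e\|^2\le C\tau^2D\ell$.

\subsection{Identification Error}

Let $I=\{p+1,\dots,T\}$ and $\Delta=\alpha-\ha$. As $\widehat x=x+e$, the definition of $\ha$ gives $\|\eta+\bX_I\Delta+\widehat a*e\|_I^2\le\|\eta+a*e\|_I^2$. Both $a*e$ and $\widehat a*e$ have norm at most $A\|e\|$ on $I$. Expanding, and using $\|v+v'\|^2\ge\frac12\|v\|^2-\|v'\|^2$, we get
\[
\tfrac12\|\bX_I\Delta\|^2\le2A^2\|e\|^2-2\langle\eta,\bX_I\Delta\rangle_I-2\langle\eta,(\widehat a-a)*e\rangle_I .
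\]

For the first inner product, apply Lemma \ref{lem:mart} to $d=\bX_Iv$, with $v$ in a $1/2$-net of the unit sphere, $u=C(p+\ell)$ and $b=\sqrt{u/T}$. The total failure probability is at most $T^{-20}$. Since $\|\bX_I\|^2\le2\tau^2T$, we obtain
\[
|\langle\eta,\bX_I\Delta\rangle_I|\le C\tau^2\sqrt{T(p+\ell)}\,\|\Delta\|.
\]
The second inner product equals $e^\top\bW\Delta$, where $\bW_{ti}=\eta(t+i)\mathbf 1\{t+i\in I\}$ for $t\in[T]$ and $i\in[p]$. By Lemma \ref{lem:gram}, its modulus is at most $\tau\sqrt{2T}\|e\|\|\Delta\|$.

Put $r=\tau\sqrt T\|\Delta\|$. The lower bound in Lemma \ref{lem:gram} now yields
\[
\frac{r^2}{20\kappa}\le2A^2\|e\|^2+Cr\big(\tau\sqrt{p+\ell}+\|e\|\big).
\]
Hence $r^2\le C\kappa^2\tau^2(A^2D\ell+p)$.

\subsection{Forecasting Error}

For $t\in O$ put
\[
d_g(t)=m_g(t)-m_{f^\circ}(t),\qquad
\delta(t)=\bar y(t)-m_{f^\circ}(t)=\Delta^\top X_p(t)+\big(\widehat a*(f-f^\circ)\big)(t).
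\]
Both are determined by the past, and $|d_g|\le2A\fm$. By Lemma \ref{lem:gram}, $\|\delta\|_O^2\le4r^2+2A^2\tau^2$. At time $t$, the squared loss of $g$ exceeds that of $f^\circ$ by
\[
\Lambda_t(g)=d_g^2-2d_g(\delta+\eta)\ge\tfrac12d_g^2-2\delta^2-2d_g\eta .
\]

Let $Z_t=\sum_g\pi_t(g)e^{-\epsilon\Lambda_t(g)}$ and $V_t=\sum_g\pi_t(g)d_g(t)^2$. We have $\epsilon\sigma^2\le1/8$ and $\epsilon d_g^2\le1$, and $e^{-v}\le1-v/2$ on $[0,1]$. So, conditionally on the past,
\[
\E Z_t\le e^{2\epsilon\delta^2}\sum_g\pi_t(g)e^{-\epsilon d_g^2/4}\le e^{2\epsilon\delta^2-\epsilon V_t/8}.
\]
Thus $\prod_{t\in O}Z_te^{\epsilon V_t/8-2\epsilon\delta(t)^2}$ has mean at most one. On the other hand, the product of the $Z_t$ telescopes:
\[
\prod_{t\in O}Z_t=\frac1{|\cN|}\sum_ge^{-\epsilon\sum_t\Lambda_t(g)}\ge\frac1{|\cN|}.
\]
By Markov's inequality, with probability at least $1-T^{-20}$,
\[
\sum_{t\in O}V_t\le16\|\delta\|_O^2+\frac8\epsilon\big(\log|\cN|+20\ell\big).
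\]
Jensen's inequality gives $(\hy(t)-\bar y(t))^2\le2V_t+2\delta(t)^2$. Therefore $\|\hy-\bar y\|_O^2\le C(r^2+A^2\tau^2D\ell)$, which proves the theorem.\qed

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}

A maximum of two numbers is at least half their sum, so it suffices to prove the AR term and the trend terms separately.

\subsection{Setup}

We use a form of the van Trees inequality \cite{gl}. Give $\vartheta\in[-\delta,\delta]^d$ the prior density $\mu(\vartheta)=\prod_i\delta^{-1}\cos^2(\pi\vartheta_i/(2\delta))$, for which $\E(\partial_i\log\mu)^2=\pi^2/\delta^2$. Let $p_\vartheta$ be the density of the observations before time $t$, and let $S=\nabla_\vartheta\log(\mu p_\vartheta)$. If $\hy$ and $v\in\Rb^d$ are functions of these observations, integration by parts in $\vartheta$ gives $\E[(\hy-\vartheta^\top v)\,v^\top S]=\E\|v\|^2$. By Cauchy--Schwarz,
\begin{equation}\label{eq:vt}
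\E(\hy-\vartheta^\top v)^2\ge\frac{(\E\|v\|^2)^2}{\E(v^\top S)^2}.
\end{equation}
In the next two subsections, the parameters of different series are drawn independently. The other series then act only as independent randomness, so we may fix one series and one time $t\in O$.

\subsection{The AR Term}

A known trend can be subtracted, so let $f=0$. Take $\vartheta=\alpha$, $\delta=1/(2\sqrt T)$ and $v=X_p(t)$. Then $\|\alpha\|_1\le1/2$ and $\E\|v\|^2\ge p\sigma^2$. By \eqref{eq:vt}, it suffices to show that $\E(v^\top S)^2\le C\sigma^2pT$.

Condition on $\alpha$. The observations are $\Sigma^{1/2}\xi$, where $\xi$ is standard Gaussian and $\Sigma$ is Toeplitz with symbol $\sigma^2/|a|^2$. Since $1/2\le|a|\le3/2$ on the unit circle, we have $\frac49\sigma^2\bI\preceq\Sigma\preceq4\sigma^2\bI$ and $\|\partial_i\Sigma\|\le16\sigma^2$. Therefore
\[
S_i=\partial_i\log\mu+\xi^\top\bQ_i\xi-\tr\bQ_i,\qquad
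\bQ_i=\tfrac12\Sigma^{-1/2}(\partial_i\Sigma)\Sigma^{-1/2},\qquad\|\bQ_i\|\le18 .
\]
The vector $v$ is a function of $\Pi\xi$ for an orthogonal projection $\Pi$ of rank $p$. Put $\bQ_i'=(\bI-\Pi)\bQ_i(\bI-\Pi)$ and $\bQ_i''=\bQ_i-\bQ_i'$. Split $S=\nabla\log\mu+S'+S''$ accordingly, with both quadratic forms centered.

The prior term contributes at most $4\sigma^2\E\|\nabla\log\mu\|^2\le C\sigma^2pT$. Given $\alpha$, the vector $S'$ is independent of $v$, and $\E(S_i')^2=2\|\bQ_i'\|_F^2\le CT$. So $\E(v^\top S')^2\le C\sigma^2pT$. Finally, $\bQ_i''$ has rank at most $2p$ and norm at most $36$, so $\|S_i''\|_{L^4}\le C\sqrt p$ by Lemma \ref{lem:helper}(a). Hence
\[
\E(v^\top S'')^2\le\Big(\sum_i\|v_i\|_{L^4}\|S_i''\|_{L^4}\Big)^2\le C\sigma^2p^3\le C\sigma^2pT .
\]

\subsection{The Trend Term in (a)}

Take $\alpha=0$, $\delta=\sigma$ and $b=\log(T/k)/(2T)$. Let $f(t)=\vartheta_{t\bmod k}\,g_t$, where $g_t=e^{b(t-2T)/2}$. Then $|f|\le\sigma$ on $[2T]$ and $f(t)=e^{bk/2}f(t-k)$, so Assumption \ref{as:rec} holds.

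Apply \eqref{eq:vt} with $v$ equal to $g_t$ times the coordinate vector of index $t\bmod k$. The Fisher information of the earlier observations about this coordinate is at most $\sigma^{-2}\sum_{j\ge1}g_{t-jk}^2\le g_t^2/(\sigma^2bk)$. Also $g_t^{-2}\le\sqrt{T/k}\le1/(bk)$, because $\log u\le2\sqrt u$. Therefore
\[
\E(\hy(t)-f(t))^2\ge\frac{\sigma^2}{\pi^2g_t^{-2}+1/(bk)}\ge\frac{\sigma^2bk}{1+\pi^2}\ge c\sigma^2\frac{k\log T}T .
\]

\subsection{The Trend Terms in (b) and (c)}

Take $\alpha_n=0$ and give all series the same trend $f$. For $m\le T$, let $f(2T-i)=\sigma\varepsilon_i$ for $0\le i<m$, with independent uniform signs $\varepsilon_i$, and let $f=0$ elsewhere. Each sign is independent of all earlier observations. So every forecaster has $\E\,\fore\ge\sigma^2m/T$.

For (c), take $m=RG^2$ and write $f$ as a sum of $R$ sequences, each supported on an interval of length $G^2$. A Page matrix of such a sequence has rank at most $G$. This is clear if it has at most $G$ rows. If it has more, the support meets at most $G$ columns, since meeting $G+1$ columns would require length at least $(G-1)(G+1)+2$.

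For (b), take $m=k=RG$ and perturb $f$ as follows. Extend $i\mapsto f(2T-i)$ from its values at $0\le i<k$ to all integers, by the recurrence with characteristic polynomial $\prod_{j=1}^k(z-jh)$, where $h>0$. The result is a sum of $k$ real exponentials, and hence of $R$ sequences that obey recurrences of order $G$. As $h\to0$ the polynomial tends to $z^k$, so the values at times $1,\dots,2T-k$ tend to zero. For small $h$ the trend is thus bounded by $\sigma$ on $[2T]$, and the joint law of signs and observations converges in total variation to the one above. Clipping forecasts to $[-\sigma,\sigma]$ can only reduce the loss and makes it bounded. So the lower bound $\sigma^2k/T$ passes to the limit.\qed

\section{Helper Lemmas}\label{app:helper}

\begin{lemma}\label{lem:helper}
The following results are known.
\begin{enumerate}
\item[(a)] \emph{(Hanson--Wright \cite{rv}.)} Let $\xi$ have independent centered sub-gaussian coordinates with variance proxy $\sigma^2$. For a fixed matrix $\bQ$ and $u>0$, with probability at least $1-2e^{-u}$,
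\[
|\xi^\top\bQ\xi-\E\xi^\top\bQ\xi|\le C\sigma^2\big(\|\bQ\|_F\sqrt u+\|\bQ\|u\big).
\]
\item[(b)] \emph{(Strong convexity \cite{bcl}.)} For $1<q\le2$, the function $F=\|\cdot\|_q^2$ satisfies
\[
F(\theta+v)\ge F(\theta)+\nabla F(\theta)^\top v+(q-1)\|v\|_q^2 .
\]
\item[(c)] \emph{(Tensor trains \cite{oseledets}.)} Suppose that for every $j<J$, the unfolding of a tensor $w(i_1,\dots,i_J)$ with rows indexed by $(i_1,\dots,i_j)$ has rank at most $G$. Then $w(i_1,\dots,i_J)=W_1(i_1)\cdots W_J(i_J)$, where $W_1(\cdot)$ is $1\times G$, $W_J(\cdot)$ is $G\times1$, and the other factors are $G\times G$.
\item[(d)] \emph{(Warren's bound; see \cite{gj}.)} If $m\ge D$, then $m$ real polynomials of degree at most $d$ in $D$ variables take at most $(8edm/D)^D$ sign patterns in $\{-,0,+\}^m$.
\end{enumerate}
\end{lemma}

\end{document}
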